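# Context-State Blindness Is a One-Time Cost: Optimally Competitive Archiving from the Overflow Flag Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-horizon agent must repeatedly archive blocks of its context and recover them later. Xu, Li and Zhang showed that an agent that cannot see block sizes pays heavily to resolve one overflow, and argued that a size dashboard is necessary. We ask what blindness costs over a whole trajectory. We give a randomized manager that observes only whether its context exceeds the budget $B$. On any trajectory with $N$ distinct blocks, and for any fixed $\eta>0$, its expected number of archive operations is
$$O(\log B)\cdot\mathrm{OPT}+O(N\log^{2+\eta}B),$$
where OPT knows all sizes and all future requests. The factor $\log B$ is optimal even with a full dashboard. The additive term does not depend on the trajectory length, and an additive $\Omega(N\log B)$ is unavoidable without a dashboard. In caching terms, file caching in the fault model attains its optimal competitive ratio, up to constants, without knowing any file size.

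## 1 Introduction

An agent's working memory holds blocks of very different sizes, from short instructions to large tool results. When they exceed the context budget, some must be archived. Those needed again must be recovered. A good choice seems to require sizes, since one large block can free as much room as hundreds of small ones.

Existing theory supports this in two ways. Xu, Li and Zhang [1] prove a lower bound for a single *make-room* decision, in which the agent sees only an overflow flag after each archive. They use it to motivate the VISTA dashboard. Online caching treats whole trajectories and achieves the optimal ratio $\Theta(\log B)$ [2, 3, 4], but its algorithms take sizes as input. With only the flag, emptying the context at each overflow gives ratio $O(B)$, and we know of no earlier sublinear guarantee.

This leaves open the long-horizon question behind [1]. Does a blind agent keep paying at every overflow, or can it learn the missing state by acting? The training curves in [1] suggest that some self-perception is learnable. However, every observation costs archive operations, new blocks keep arriving, and some sizes cannot be inferred from the flag at all.

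We show that the flag is enough. Near the budget, the context window acts as a balance, and archived blocks serve as reference weights. Our manager needs no extra room, filler text, duplicate blocks or partial reads.

This paper makes three contributions.

- We formulate size-blind context management over arbitrary trajectories, with the feedback and block-level cost of the make-room problem.
- We construct a blind manager with the optimal ratio $O(\log B)$ and a one-time cost of $O(\log^{2+\eta}B)$ per block (Theorem 1).
- We prove that a one-time cost of $\Omega(\log B)$ per block is necessary (Theorem 2), and that $O(\log\log B)$ dashboard bits per block remove it (Proposition 1).

## 2 Methodology

The manager has three parts: a record of size evidence, an archive policy, and a probe that gathers new evidence.

### 2.1 Problem Setup

The budget is a known integer $B\ge2$. Each block $p$ has a fixed size $s_p\in[1,B]$, and $s(X)=\sum_{p\in X}s_p$. A set $X$ *fits* if $s(X)\le B$ and *overflows* otherwise. Its *slack* is $B-s(X)$.

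The context starts empty. A finite request sequence, fixed in advance, is revealed one block per turn, and the requested block becomes visible. The manager may then archive visible blocks and recover archived ones, one at a time. The turn must end with a fitting visible set that contains the request. A **blind** manager sees block identities and, after every request and operation, whether the visible set overflows.

The cost is the number of archive operations, which also bounds the number of recoveries. OPT is the least cost given all sizes and requests. We write $N$ for the number of distinct blocks, which the manager need not know. Throughout,
$$L=\lfloor\log_2B\rfloor+1,\qquad D=10^5.$$

VISTA forbids recovery during overflow. This restriction is harmless: postpone recoveries while the flag is raised. The actual visible set is then a subset of the intended one and gives the same flag.

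### 2.2 Size Evidence

**Estimates.** Each block has an estimate $u_p\in[1,B]$, initially $B$. Its *level* is $\lfloor\log_2u_p\rfloor$.

**Definition 1 (Certificate).** A certificate is a pair $(R,Z)$ of disjoint sets such that:

- $|R|\ge4|Z|$;
- every level in $Z$ is at most every level in $R$;
- for some $T$ disjoint from both, $T\cup R$ fits and $T\cup Z$ overflows.

Thus $s(R)<s(Z)$. To apply a certificate, let $\ell$ be the highest level in $Z$ and put $\lambda=2^{-\ell-2}$. Add $\lambda$ to $1/u_p$ on $R$, subtract $\lambda$ from $1/u_p$ on $Z$, and clip the estimates to $[1,B]$.

**Definition 2 (Balance).** A balance consists of disjoint sets $T,Q$ with $|Q|=200$ and an integer $t\in[99,103]$. The set $T\cup X$ must fit for every $t$-subset $X\subset Q$ and overflow for every $(t+2)$-subset. The *unit* of the balance is the unknown number $a=\max_{q\in Q}s_q$. A block of $Q$ is *fake* if its size is below $a/3$.

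A balance weighs other sets. Fix $X\subset X'\subset Q$ with $t$ and $t+2$ blocks. Form $T^-$ from $T\cup X$ by removing eight blocks of $X$. Form $T^+$ from $T\cup X'$ by adding eight further blocks of $Q$. A set $Z$ is **light** on this balance if
$$T^-\cup(Z\setminus Q)\ \text{fits}\quad\text{and}\quad T^+\setminus(Z\setminus Q)\ \text{overflows}.$$

**Classes.** Blocks start *unclassified*. Each class $j$ stores the balance that founded it, with set $Q_j$ and unit $a_j$. It also stores a *roster* of $g_j$ disjoint *packs* of 100 blocks.

The probe will find balances whose set $Q$ consists of unclassified blocks. Such a balance *matches* class $j$ if either

- $|Q\cap Q_j|\ge5$, or
- on the new balance, every single block of $Q_j$ is light but $Q_j$ is not.

Choose a matching class, or found a new one if none matches. If at least 100 blocks of $Q$ are off its roster, *admit* 100 of those to the class and append them as a pack. Otherwise admit 100 blocks of $Q$ that are already on its roster. A block may later become unclassified again, but it stays on the roster.

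**Ratios.** Whenever a class is founded, choose a linear order $\preceq$ on the classes such that, if $j\prec i$, every block of $Q_j$ is light on the balance of $i$.

The manager keeps numbers $r_{ji}$, initially zero. To *update row $j$*, visit the classes $i\succeq j$ with $r_{ji}=0$ in increasing order. On the balance of $i$, find the least $d$ such that the union of the first $d$ packs of $j$ is not light, and set $r_{ji}=1/d$. If there is no such $d$, stop the update. Row $j$ is updated whenever $g_j$ reaches a power of two. All rows are updated whenever a class is founded.

### 2.3 Archive Policy

**Active blocks.** The manager keeps an *active* set $A$ that excludes the current request $p^\circ$. Each active block has a *mass* $x_p\in[0,1)$. A subset $H\subseteq A$, the union of the batches defined below, is archived. The visible set is
$$V=(A\setminus H)\cup\{p^\circ\}.$$
To *retire* a block is to remove it from $A$, leaving it archived. A block that leaves $A$ for any reason loses its mass and leaves every batch.

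On a request, the previous request joins $A$ with zero mass, and the new request leaves $A$ if present. If $|A|\ge2B$, all of $A$ is retired. Then, while $V$ overflows, the manager draws every missing batch that can be drawn and, if $V$ still overflows, takes a *step*.

**Batches.** Given numbers $0\le z_p\le x_p$ with integer sum $m$, a batch is a random $m$-set that contains each $p$ with probability $z_p$. To draw it, lay intervals of lengths $z_p$ along $[0,m)$ and select those hit by $U,U+1,\dots,U+m-1$, with $U$ uniform in $[0,1)$ [13]. Each of the following *families* of active blocks has at most one batch at a time.

- *Class $j$.* If its total mass $X_j$ is at least 1, its batch $H_j$ is drawn with $m=\lfloor X_j\rfloor$ and $z_p=mx_p/X_j$. The batch is dropped once the mass added to the class since the draw reaches $m$.
- *All classified blocks*, listed by decreasing class. Its *lead batch* has $m=1$.
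- *All unclassified blocks*, listed by decreasing level. Its lead batch $H_u$ has $m=8(D+5)$.

Ties in the two lists follow a fixed rule. For a lead batch, $z$ consists of the first $m$ units of mass in the list, and no batch is drawn if there is less. Lead batches are dropped at the end of each step. Every batch is also dropped once at least half of its original blocks have left $A$.

The *head* of a list runs through the last block of its lead batch. If there is no lead batch, the head is the whole list. The remainder is the *tail*. A *group* consists of the tail blocks of one class, or the unclassified tail blocks of one level. We index groups by $2L$ slots, some possibly empty.

**Steps.** If there is a classified lead block, let $i$ be its class and put
$$W=1+\sum_{j\preceq i}r_{ji}|H_j|.$$
Give each active block the weight
$$w_p=\begin{cases}1&\text{in either head},\\ r_{ji}/W&\text{in the tail, in class }j,\\ 0&\text{in the unclassified tail.}\end{cases}$$
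Weights, groups and charges are fixed at the start of the step. Changes of estimate and class membership take effect at its end. The step has four parts.

1. **Probe.** Run the procedure of Section 2.4 and restore $V$.
2. **Age.** Add $w_p(x_p+1/B)$ to each $x_p$. Retire blocks whose mass reaches 1.
3. **Flush.** Pick one of the $2L$ slots uniformly. If its group has $n\ge1$ blocks, retire them all with probability $1/n$.
4. **Charge.** If there is a classified lead block, charge it $1/W$, and charge each block of $H_j$ the amount $r_{ji}/W$ for $j\preceq i$. A block whose charge since its last admission reaches $\Lambda$ becomes unclassified.

These charges sum to 1. The threshold $\Lambda=\Theta_\eta(L^{1+\eta})$ is fixed in Appendix B. Every block that enters or leaves a class is retired.

### 2.4 Probe

To *examine* a constant-size set $G$ over a disjoint set $T$, read the flag of $T\cup X$ for every $X\subseteq G$. If these flags exhibit a certificate inside $G$ or a balance with $Q\subseteq G$, record one of them. A recorded balance is matched immediately.

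Put $k=\lceil18D\ln(2L)\rceil$. The probe uses the unclassified groups with at least $2(D+5)$ blocks, and does nothing if there are none. Shuffle each independently. In a group of $n$ blocks, the first $\min\{k,\lfloor n/2\rfloor\}$ are *keepers* and the rest are *candidates*. Independently draw $\xi\in\{0,\dots,2B\}$ with
$$\Pr[\xi\ge n]=\frac1{Ln}\qquad(1\le n\le2B).$$

Recover $H_u$. Then archive candidates, by decreasing level and in shuffled order within a level, until the visible set fits. Give up if the candidates run out or a group would lose more than $\xi$ blocks.

Otherwise, let $X$ be the fitting set, $Z$ the archived candidates, and $h$ the last of them. Thus $X\cup\{h\}$ overflows. Let $n^*$ be the largest number taken from one group.

1. **If $|Z|\le D+5$,** record the certificate $(H_u,Z)$.
2. **If $|Z|>D+5$ and $n^*\le40k$,** take $D+4$ archived blocks other than $h$ from the first group, and let $Y$ be four of them. If $X\cup Y$ fits, record $(Y,\{h\})$. Otherwise let $G$ be those $D+4$ blocks together with $D$ keepers of that group, and examine $G$ over $X\setminus G$.
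3. **If $n^*>40k$,** use a group attaining $n^*$. Let $n$ be the largest power of two strictly below $n^*$. Recover its first $n$ candidates in turn, and *reject* (archive again) each one that causes overflow. If the accepted set $R$ has more than $n/8$ blocks, record $(R,\{h\})$. Otherwise archive $D$ uniformly random keepers of the group, and call the visible set $T$. Split the rejected blocks at random into sets of size $2D+1$, ignoring a remainder, and examine each over $T$.

The recorded pairs satisfy Definition 1. Indeed, $|H_u|>4(D+5)$, the set $H_u$ lies in the head, and $h$ has the lowest level in $Z$. Different records from one probe involve disjoint sets $G$.

### 2.5 Theory: Blindness Costs Only an Additive Term

We state the results here and prove them in Appendices A–D.

**The flag suffices for the optimal ratio.**

**Theorem 1 (Blind context management).** *For every $\eta\in(0,1]$ there are a constant $C_\eta$ and a randomized blind manager such that, for all budgets, sizes and request sequences,*
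$$\mathbb E[\mathrm{cost}]\le C_\eta\left(\log B\cdot\mathrm{OPT}+N\log^{2+\eta}B\right).$$

Suppose instead that cost counts all loads, including first appearances. The optimum is then at least $\max\{N,\mathrm{OPT}\}$, so the manager is $O(\log^{2+\eta}B)$-competitive with no additive term.

**Both terms are necessary.**

**Theorem 2 (Lower bounds).** *Suppose a manager for budget $B$ guarantees $\mathbb E[\mathrm{cost}]\le\alpha\cdot\mathrm{OPT}+\beta N$ on every instance.*

1. *Then $\alpha\ge\ln B$, even if the manager sees all sizes.*
2. *If the manager is blind, $B\ge2304$ and $\alpha\le\sqrt B/32$, then $\beta=\Omega(\log B)$.*

**A coarse dashboard removes the additive term.**

**Proposition 1.** *A manager that sees the flag and $\lfloor\log_2s_p\rfloor$ for each block can guarantee $\mathbb E[\mathrm{cost}]\le O(\log B)\cdot\mathrm{OPT}$.*

## 3 Analysis

**Does this contradict the make-room bound?** No. That bound concerns a first encounter with unfamiliar blocks, which belongs to the additive term. Theorem 2 confirms that this cost is real. Theorem 1 shows that it need not recur, however the requests change.

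**Why not measure the sizes first?** The flags need not determine them, even roughly. Suppose $T$ has slack exactly $100a$, and $Q$ has 199 blocks of size $a\gg1$ and one of size 1. A subset of $Q$ fits over $T$ exactly when it has at most 100 blocks, just as if all sizes were $a$. The manager therefore tolerates fakes. They form at most 2% of every admitted set, and the charge threshold limits how long each can mislead it.

**Why does exploration not multiply the ratio?** A step has constant amortized cost. Unless fakes mislead it, a step either moves toward the optimal schedule at a constant rate or lets the probe learn something. Learning may be slow, but its total amount is controlled by $N$. The slowness therefore enters only the additive term.

## 4 Related Work

**Caching with known sizes.** Sleator and Tarjan [5] and Fiat et al. [4] established the basic paging bounds. Young [6] treated general files deterministically. Irani [7] used size classes to obtain ratio $O(\log^2B)$ in our cost model, the fault model. Bansal, Buchbinder and Naor [2] improved this to $O(\log B)$, and Adamaszek et al. [3] extended that bound to arbitrary costs. Our aging rule and truncated weights are adapted from the primal–dual work of [2], and the logarithmic potential is standard in that literature. The estimate update is standard mirror descent with a logarithmic barrier.

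**Caching and learning with hidden parameters.** The closest work is by Levy, Touitou and Rosenberg [8]. They combine the optimal paging ratio with an additive learning term when unit-size pages have unknown *costs*, observed through samples. In our problem the feasible sets themselves are unknown. Doron-Arad and Naor [9] allow general feasibility functions, which the algorithm may evaluate for free. Exactly learning a threshold function with $n$ weights in $\{0,\dots,t\}$ takes $n^{\Theta(t)}$ membership queries [10, 11], and our manager avoids that task.

**Theory for agent context.** Mason [14] and Chen and Liu [15] treat the context window as a paging system, and Tirmazi et al. [16] study context compaction. We take the hidden sizes, the overflow flag and the block-level cost from [1].

## 5 Conclusion

A manager that sees only an overflow flag can match the best competitive ratio available with exact sizes, up to a constant factor. In these worst-case guarantees, a size dashboard saves a one-time cost per block. That cost lies between $\Omega(\log B)$ and $O(\log^{2+\eta}B)$ and does not grow with the horizon.

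## Appendix A. Technical Setup for the Size Evidence

The four lemmas in this appendix are deterministic.

**Lemma 1 (Certificates are limited).** *Over all applied certificates, $\sum|R|=O(NL)$.*

*Proof.* Let $\Psi=\sum_p(\ln u_p+s_p/u_p)$, summed over all $N$ blocks. It is nonnegative and starts at most $N(1+\ln B)$.

In an update, $\lambda u_p<1/2$ on $Z$, so those estimates at most double. On $R$ we have $\lambda u_p\ge1/4$, so those estimates shrink by a factor of at least $5/4$. Before clipping, $\Psi$ therefore changes by at most
$$|Z|\ln2-|R|\ln\tfrac54+\lambda\big(s(R)-s(Z)\big)\le-|R|/21.$$
The function $\ln u+s/u$ decreases for $u<s$ and increases for $u>s$. Since $s_p\in[1,B]$, clipping cannot increase $\Psi$. ∎

**Lemma 2 (Balances).** *A balance with unit $a$ has at most two fakes, and*
$$s(Z\setminus Q)\le2a\ \Longrightarrow\ Z\text{ is light}\ \Longrightarrow\ s(Z\setminus Q)\le20a.$$
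*Hence a light set has size at most $220a$, and a light block has size at most $20a$.*

*Proof.* Suppose there are three fakes. Together they are smaller than a largest block $q$ of $Q$. Take $t-1$ blocks of $Q$ other than these four. Over $T$, they fit together with $q$ but overflow together with the fakes, a contradiction.

Any eight blocks of $Q$ thus have total size at least $2a$. The slack of $T^-$ lies in $[2a,10a)$, and $s(T^+)-B$ lies in $(2a,10a]$. The test compares the part of $Z\setminus Q$ outside $T$ with the first number and the part inside $T$ with the second. Both implications follow. ∎

**Lemma 3 (Classes and ratios).**

1. *The units $a_j$ lie in distinct dyadic ranges, so there are at most $L$ classes.*
2. *Members of class $j$ have size at most $100a_j$. Those not fake at admission have size at least $a_j/60$. Every pack has size in $[a_j,10^4a_j]$.*
3. *The required order exists. At the start of each step, for $j\preceq i$,*
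$$a_j\le20a_i,\qquad r_{ji}a_i\le5000a_j,\qquad a_j\le8800\,a_i\left(r_{ji}+1/g_j\right).\tag{1}$$
4. *Ordering classes and updating rows cost $O(NL^2)$ in total.*

*Proof.* (1) Let a new balance have unit $a$ with $a/2\le a_j\le2a$. If $|Q\cap Q_j|\ge5$, it matches $j$. Otherwise every block of $Q_j$ is light, while
$$s(Q_j\setminus Q)\ge194a_j/3>20a.$$
It again matches $j$. So no class is founded in an occupied dyadic range.

(2) If $|Q\cap Q_j|\ge5$, some common block is fake in neither balance, so the units differ by a factor of at most 3. The other kind of match gives $a_j\le20a$ and $200a_j>2a$. In both cases $a_j/20\le a\le100a_j$. The claims follow because a pack has at least 98 non-fake blocks.

(3) By Lemma 2, ordering by the true units is valid, and every valid order has $a_j\le20a_i$ for $j\preceq i$.

Suppose $r_{ji}=1/d$. The first $d$ packs are not light, so $2a_i<10^4da_j$. This is the second inequality. If $d=1$, the third follows from the first. If $d\ge2$, the first $d-1$ packs are light, so $(d-1)a_j\le220a_i$, which also gives the third.

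Suppose $r_{ji}=0$. The latest update of row $j$ used the current order and stopped at some $i'\preceq i$. The roster then had $g>g_j/2$ packs and was light. Hence $ga_j\le220a_{i'}\le4400a_i$.

(4) Visiting a stored balance, testing all prefixes of a roster incrementally, and returning costs $O(N)$. Ordering takes $O(L^2)$ visits, one per ordered pair of classes. At most $L^2$ visits set a ratio.

Each row update has at most one failed visit, and failure requires $g_j\le220B$. So each row has $O(L)$ failures triggered by powers of two and at most $L$ triggered by new classes. ∎

Call $G$ **tuned** over a disjoint set $T$ if $T\cup X$ fits for some $X\subseteq G$ with $|X|\ge D$, and $T\cup(G\setminus Y)$ overflows for some $Y\subseteq G$ with $|Y|\ge D$.

**Lemma 4 (A tuned set gives evidence).** *If $G$ lies in one level and is tuned over $T$, examining it exhibits a certificate or a balance.*

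*Proof.* Here "fits" and "slack" include the base $T$. Let $G_0=\{q_1,\dots,q_D\}$ be the $D$ smallest blocks of $G$, in increasing order of size. Then $G_0$ fits and $G\setminus G_0$ overflows. Assume that no certificate is exhibited.

For $Y\subseteq G_0$, start from $Y$ and add the blocks of $G\setminus G_0$ one at a time. Let $h$ be the first to cause overflow, and let $X_Y$ be the set just before it. Then $X_Y$ fits and $X_Y\cap G_0=Y$. Adding any four blocks of $G_0\setminus Y$ to $X_Y$ causes overflow, since otherwise they would form a certificate with $h$.

Take $Y=\{q_5,\dots,q_8\}$. Adding $q_1,\dots,q_4$ to $X_Y$ causes overflow, so $X_Y\setminus Y$ has slack below $8s_{q_8}$. Since $(Y,\{q_D\})$ is not a certificate, $s_{q_D}<8s_{q_8}$.

The sizes of $q_8,\dots,q_D$ therefore lie in 417 intervals of ratio $1.005$. One interval contains a set $Q$ of 200 blocks. Within $Q$, every $t$-subset has size at most that of every $(t+1)$-subset.

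Now let $Y$ be 100 blocks of $Q$, and use the base $T\cup(X_Y\setminus Y)$. Over this base some 100-subset of $Q$ fits, so all 99-subsets fit. Some 104-subset overflows. Let $t$ be the largest number such that all $t$-subsets fit, so $99\le t\le103$. Some $(t+1)$-subset overflows, and hence all $(t+2)$-subsets do. This is a balance. ∎

## Appendix B. Proof of Theorem 1

The proof has six parts: (A) invariants; (B) progress toward OPT; (C) cost in terms of steps; (D) the structure of steps that make little progress; (E) what the probe learns in those steps; and (F) the final count.

Let $S$ count steps and $M$ count admissions of blocks. We first stop the run after an arbitrary fixed number of steps, so all expectations are finite. The constants $c,C>0$ are absolute and may change from line to line. We fix $\varepsilon\le\eta/(152D)$, small enough for part (D). It is used only in the analysis.

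**(A) Invariants.** Consider the start of a step. A lead batch of size $m$ was drawn after the previous step. Since then, its list has not gained mass or been reordered. So the head has mass below $m+1$. The same holds if no lead batch could be drawn.

If class $j$ has a batch drawn with size $m$, then $|H_j|>m/2$ and $X_j<(m+1)+m$. Otherwise $X_j<1$. Hence $X_j\le1+6|H_j|$.

By (1) and Lemma 3(1), $\sum_{j\preceq i}r_{ji}\le C$. Since $|A|<2B$ and $w_p\le1$, the mass added in a step is
$$\sum_pw_p(x_p+1/B)\le C+\sum_{j\preceq i}\frac{r_{ji}(1+6|H_j|)}W=O(1).\tag{2}$$
The last sum is absent if there is no classified lead block.

A block is readmitted only after receiving charge $\Lambda$, and each step distributes charge at most 1. Thus
$$M\le N+S/\Lambda.\tag{3}$$

**(B) Progress toward OPT.** Fix an optimal schedule, and let $V^*$ be its visible set at the end of the current turn. Put $E=A\setminus V^*$ and
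$$\Phi=\sum_{p\in E}\left(L+\ln\frac4{x_p+1/B}\right).$$
Each term lies between $L$ and $L+\ln4B$. A block joining $A$ belongs to the preceding turn's $V^*$. So a block enters $E$ only when OPT archives it, and the total increase of $\Phi$ is $O(L\cdot\mathrm{OPT})$.

When $|A|\ge2B$, at least half of $A$ lies in $E$. Retiring all of $A$ then lowers $\Phi$ by at least $L|A|/2$. This rule therefore retires $O(\mathrm{OPT})$ blocks in total.

For a nonempty group $\Gamma$, write $f_\Gamma=|E\cap\Gamma|/|\Gamma|$. Call a step **useful** if, at its start,
$$\sum_{p\in E}w_p+\sum_\Gamma f_\Gamma\ge\varepsilon.$$
Aging lowers the term of $p\in E$ by $\ln(1+w_p)\ge w_p/2$. A block of $E\cap\Gamma$ is retired with probability at least $1/(2L|\Gamma|)$, which removes at least $L$ more. A useful step thus lowers $\Phi$ by at least $\varepsilon/2$ in conditional expectation, and no step raises it. Hence
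$$\mathbb E[S_{\rm useful}]=O(L\cdot\mathrm{OPT}/\varepsilon).\tag{4}$$

**(C) Cost in terms of steps.**

*Retirements.* By (2), $O(S)$ blocks are retired for reaching mass 1. Flushing retires at most one block per step in expectation. Changes of class membership retire at most $2M$. Together with (B), the expected number of retirements is $O(\mathbb ES+\mathbb EM+\mathrm{OPT})$.

*Batches.* The masses depend on earlier random choices, so we bound the cost of each batch conditionally on the past. Consider a draw of size $m$. Order the support of $z$ by next request time, with blocks never requested again last. Let $F$ be the longest prefix with $z(F)\le m/8$, and let $F'$ be $F$ with the next block added.

Call the batch *lucky* if fewer than $m/4$ of its blocks lie in $F$. The request sequence is fixed, so $F$ is determined before the draw. By Markov's inequality, the batch is lucky with conditional probability at least $1/2$. It therefore suffices to bound the total size of lucky batches.

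The *turnover* of a batch is the mass added to its family, plus the mass lost by that family, plus the number of retirements from it, all during the batch's life. Consider how a lucky batch is dropped.

- If its class has gained mass $m$, its turnover is at least $m$.
- If half its blocks have left and at least $m/4$ were retired, its turnover is at least $m/4$.
- If half have left and fewer than $m/4$ were retired, then more than $m/4$ were requested. One of those lies outside $F$, so every block of $F'$ has left $A$ since the draw. The family has lost mass at least $z(F')>m/8$.

The batches of one family have disjoint lives, and each block lies in at most two families. These lucky batches therefore have total size at most a constant times the total added mass plus the number of retirements.

Two kinds of batch remain. Lead batches dropped at the end of a step have total size $O(S)$. A batch still alive when the run stops has size at most the mass ever added to its family, because blocks enter families with zero mass. By (2), these also total $O(S)$.

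*Probes.* Apart from matching and row updates, a probe costs at most a constant times one plus the number of candidates it initially archives. A group with $n_\Gamma$ candidates is exhausted only if $\xi\ge n_\Gamma$, and at most one group is partly used. The expected number archived is thus at most
$$\mathbb E\xi+\sum_\Gamma n_\Gamma\Pr[\xi\ge n_\Gamma]\le\frac{1+\ln2B}L+1=O(1).$$
Matching a balance takes $O(1)$ operations per class, hence $O(LM)$ in total. Adding Lemma 3(4),
$$\mathbb E[\mathrm{cost}]=O\left(\mathbb ES+L\,\mathbb EM+\mathrm{OPT}+NL^2\right).\tag{5}$$

**(D) Steps that make little progress.** Call a classified block fake if it was fake in the balance that last admitted it. A step is **misled** if fakes receive charge at least $1/2$ in it. A step that is neither useful nor misled is **revealing**.

Fix a revealing step. Head blocks have weight 1, so $E$ lies in the tails. Split $E$ into its classified and unclassified parts $E_c$ and $E_u$, and put $H_c=H\setminus H_u$. We claim that
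$$s(E_c)\le s(H_c).\tag{6}$$

If there is no classified lead block, $E_c$ is empty. Otherwise, Lemma 3(2) and the second inequality of (1) show that a non-fake block receiving a charge $y$ has size at least $c\,a_iWy$. Each block receives at most two charges, and non-fake blocks receive more than $1/2$ in total. Thus
$$s(H_c)\ge c\,a_iW.$$

Let $\Gamma_j$ be the group of class $j$. It lies on the roster, so $|\Gamma_j|\le100g_j$. Summing over nonempty groups, Lemma 3(2) and the third inequality of (1) give
$$s(E_c)\le Ca_i\sum_{j\preceq i}|E\cap\Gamma_j|\left(r_{ji}+\frac1{|\Gamma_j|}\right)\le Ca_i\Big(W\sum_{p\in E}w_p+\sum_\Gamma f_\Gamma\Big)\le Ca_iW\varepsilon.$$
This proves (6) for small enough $\varepsilon$.

The set $(A\cup\{p^\circ\})\setminus E$ lies in $V^*$, so it fits. By (6),
$$s\big((V\cup H_u)\setminus E_u\big)=s(A\cup\{p^\circ\})-s(H_c)-s(E_u)\le B.\tag{7}$$
Since $V$ overflows, $E_u$ is nonempty. In particular the unclassified tail is nonempty, so its lead batch exists.

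**(E) The probe learns in revealing steps.** The *yield* of a probe is the sum of $|R|$ over its certificates plus the number of blocks it admits. We show that in a revealing step its conditional expectation is at least
$$\gamma=c_\eta L^{-1-\eta}\tag{8}$$
for a constant $c_\eta\in(0,1]$.

*The keepers avoid $E$.* Since $\sum f_\Gamma<\varepsilon$, every group meeting $E_u$ has more than $1/\varepsilon\ge2(D+5)$ blocks, so the probe uses it. Keepers form at most half of a group. Hence
$$\Pr[\text{no keeper lies in }E]\ge\prod_\Gamma(1-2f_\Gamma)^k\ge e^{-4k\varepsilon}\ge(2L)^{-\eta/2}.$$

*The keepers have typical sizes.* Fix a power of two $n>20k$ and a group with at least $n$ candidates. Sort its $k$ keepers and first $n$ candidates by size, breaking ties by identity. Call the smallest $\lfloor(n+k)/3\rfloor$ *low*, the same number of largest *high*, and the rest *middle*.

Conditional on this set of $n+k$ blocks, the keepers form a uniform $k$-subset. Hoeffding's inequality for sampling without replacement [12] says that the mean of $k$ samples from a $0/1$ population falls $\delta$ below its expectation with probability at most $e^{-2k\delta^2}$. So fewer than $k/6$ keepers are middle with probability at most $e^{-k/18}\le(2L)^{-D}$.

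There are at most $L(L+1)$ choices of group and $n$. With probability at least $\frac12(2L)^{-\eta/2}$, therefore, the keepers avoid $E$ and every such choice has at least $k/6$ middle keepers. Fix shuffles with both properties.

By (7), archiving candidates without the cap $\xi$ would reach a fitting set. This determines $n^*$. The probe reaches that set with probability $\Pr[\xi\ge n^*]=1/(Ln^*)$. Condition on this event.

*Cases 1 and 2.* Here $n^*\le40k$, and we claim the yield is at least 1. Only the examination in Case 2 needs checking. There, the $D$ keepers fit over $X\setminus G$. Together with $Y$ they overflow, while omitting $D$ blocks of $G$. So $G$ is tuned, and Lemma 4 applies.

*Case 3.* Here $n\ge n^*/2>20k$. If more than $n/8$ blocks are accepted, the yield exceeds $n/8$.

Otherwise, let $\sigma$ be the slack after the recovery attempts. It is smaller than every rejected block. The low and high parts each contain at least $n/3-k\ge n/4$ candidates, and hence at least $n/8$ rejected blocks.

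Since $k\ge12D$, the $D$ chosen keepers are all middle with probability at least $12^{-D}$. Suppose they are. The slack of $T$ is $\sigma$ plus their total size. Any $D$ low blocks then fit over $T$, and any $D+1$ rejected high blocks overflow. A set of $D$ low and $D+1$ high rejected blocks is therefore tuned.

Each examined set has this composition with probability at least $16^{-(2D+1)}$. There are at least $\lfloor7n/(8(2D+1))\rfloor$ examined sets. By Lemma 4, the expected yield is at least $cn^*$.

In all three cases the expected yield is at least $cn^*/k$. Removing the conditioning gives at least $c(2L)^{-\eta/2}/(Lk)$. Since $k=O(\log2L)$, this proves (8).

**(F) Counting steps.** Set $\Lambda=10/\gamma$, which is at least $L$.

At most $M/50$ admissions are fake, and each receives total charge at most $\Lambda+1\le2\Lambda$. By (3),
$$S_{\rm misled}\le2\cdot\frac M{50}\cdot2\Lambda\le0.08\,(\Lambda N+S).$$

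By Lemma 1 and (3), the total yield is at most $O(NL)+S/\Lambda$. So (8) gives
$$\mathbb E[S_{\rm revealing}]\le O(NL/\gamma)+0.1\,\mathbb ES.$$

Adding these bounds to (4),
$$0.82\,\mathbb ES\le O_\eta\left(L\cdot\mathrm{OPT}+NL^{2+\eta}\right).$$
By (3), $LM\le LN+S$. Substituting in (5) gives the claimed cost bound.

The bounds do not depend on where the run was stopped. By monotone convergence they hold for the full run. In particular, every turn ends almost surely, and by construction it ends with a fitting set that contains the request. ∎

## Appendix C. Proof of Theorem 2

**Part 1.** Fiat et al. [4] proved that randomized paging with $B$ slots and $B+1$ pages has competitive ratio at least $\sum_{j=1}^B1/j$, whatever the additive constant. Take $B+1$ blocks of size 1. The manager's end-of-turn sets define a paging algorithm with at most $\mathrm{cost}+N$ loads, and $N=B+1$ is fixed. Hence $\alpha\ge\ln B$.

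**Part 2.** We nest make-room instances at geometrically decreasing sizes.

**Step 1: the instance.** Put
$$n=\lfloor\sqrt B\rfloor,\qquad m=\left\lfloor\log_4\frac B{12n}\right\rfloor.$$
Then $1\le m\le n/2$ and $m=\Theta(\log B)$. Among $n$ *ordinary* blocks, choose distinct blocks $z_1,\dots,z_m$ uniformly at random. Give $z_i$ size $b_i=6n\cdot4^{m-i}$, and give the others size 1. Add $m$ *triggers*, where trigger $i$ has size $B-b_i/2$.

The flags are as follows.

- A set with no trigger fits.
- A set with two or more triggers overflows.
- A set whose only trigger is $i$ fits exactly when it omits $z_1,\dots,z_i$. Indeed, the other ordinary blocks total at most $b_i/3+n\le b_i/2$.

In round $i$, request the ordinary blocks other than $z_1,\dots,z_{i-1}$ in a fixed order, and then request trigger $i$. Archiving the previous trigger and $z_i$ serves the round, so $\mathrm{OPT}\le2m$.

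**Step 2: the cost of a round.** Fix the manager's random choices and $z_1,\dots,z_{i-1}$. Then $z_i$ is uniform among the $n-i+1$ remaining ordinary blocks. Nothing observed before trigger $i$ arrives depends on $z_i,\dots,z_m$.

List the remaining blocks as follows. First come those not visible when trigger $i$ arrives. Each of these was requested and then archived in this round. Next come the others, in the order the manager would first archive them if every set containing trigger $i$ were reported to overflow. Any it would never archive come last. This list does not depend on $z_i$.

While $z_i$ stays visible, those reports are the true flags, and the turn cannot end. So the cost of the round is at least the position of $z_i$ in the list. Its expectation is at least $(n-i+2)/2\ge n/4$.

**Step 3: combine.** Some fixed instance has expected cost at least $mn/4$, with $N=n+m\le3n/2$. Therefore
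$$mn/4\le2\alpha m+3\beta n/2.$$
Since $\alpha\le\sqrt B/32\le n/16$, we obtain $\beta\ge m/12$. ∎

## Appendix D. Proof of Proposition 1

Assign each block permanently to class $j=\lfloor\log_2s_p\rfloor$. Put $a_j=2^j$, and $r_{ji}=2^{j-i}$ for $j\le i$. Run the policy of Section 2.3 without probes and without ever unclassifying a block.

Members of class $j$ have size in $[a_j,2a_j)$, and $r_{ji}a_i=a_j$. Parts (A)–(D) of Appendix B therefore apply with no fakes and no need for rosters. No step is misled. No step is revealing, because part (D) would then produce an unclassified block.

Every step is thus useful, and (4) gives $\mathbb ES=O(L\cdot\mathrm{OPT})$. There are no admissions or row updates, so part (C) bounds the expected cost by $O(\mathbb ES+\mathrm{OPT})$. ∎

## Appendix E. Limitations

The multiplicative factor is optimal up to a constant, but the additive cost per block is determined only between $\log B$ and $\log^{2+\eta}B$. The constants are very large, mainly because Lemma 4 is applied by exhaustive examination. The construction shows what the flag makes possible. It is not a practical replacement for a dashboard, and we do not claim that a language model will discover it.

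Requests are fixed independently of the manager's random choices, as is usual for randomized paging. Handles take no space. Costs count blocks, as in the make-room theorem of [1]. Token-weighted costs and prefix-cache invalidation are not covered.
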